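\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{hyp}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\title{Impulse control of technology changes:\\ a short proof of a corrected existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This note concerns the existence of an optimal strategy in the technology-switching problem of R. Amami \cite{amami}. A firm is described by its technology $\xi_t$ and the logarithm $Y_t$ of its value. At times $\tau_0\le\tau_1\le\cdots$ it moves its state from $Z_n^-$ to a random point $Z_n$, whose law it chooses. Given a profit rate $f$, a cost $c$ and a discount rate $\beta>0$, a strategy $\alpha$ earns
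\begin{equation}\label{gain}
k(\alpha)=\int_0^\infty e^{-\beta s}f(\xi_s,Y_s)\,ds-\sum_{n\ge0}e^{-\beta\tau_n}c(Z_n^-,Z_n).
\end{equation}
The natural candidate is to wait until the state enters an impulse set $I$, jump with a best available law, and start again. The main theorem of \cite[Section 4]{amami} asserts, under three hypotheses of compactness and continuity, that such a rule is admissible and optimal and that its impulse times do not accumulate.

As printed, that theorem is false, for two separate reasons. First, its hypotheses allow arbitrarily cheap impulses, and there may then be no optimal strategy at all (Example \ref{cheap}). Second, its rule gives up for ever if the state starts or lands in $I$, whereas optimality may require an immediate impulse (Example \ref{repeat}). We therefore allow impulses at time $0$ and several impulses at the same instant. In this model we prove the following (Theorem \ref{main}).
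\begin{itemize}
\item Under the hypotheses of \cite{amami}, the candidate is admissible and optimal whenever its impulse times tend to infinity. It is optimal among all admissible strategies, stationary or not.
\item The impulse times do tend to infinity if, in addition, the mean cost of an impulse is bounded away from zero. This is the case in the example that accompanies the theorem in \cite{amami}.
\end{itemize}
Corollary \ref{frozen} gives the exact loss caused by giving up, and so decides when that rule is optimal too.

Impulse control goes back to A. Bensoussan and J.-L. Lions \cite{BL}. M. Robin \cite{robin} reduces it to optimal stopping problems for Feller processes; see also J. Palczewski and \L. Stettner \cite{PS}. J.-P. Lepeltier and B. Marchal \cite{LM}, whom \cite{amami} follows, use a martingale criterion for conditional values. R. Korn \cite{korn} studies impulses with random outcomes. B. Djehiche, S. Hamad\`ene and I. Hdhiri \cite{DHH} obtain existence from Snell envelopes and reflected backward equations. C. Belak, S. Christensen and F. Seifried \cite{BCS} obtain it from the stochastic Perron method and a comparison principle. The most direct argument we know is that of S. Christensen \cite[Theorem 2.6]{chr}. It works with a minimal superharmonic function and assumes the required semicontinuity, a triangle inequality for costs, and admissibility of the candidate.

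Our proof uses no theorem on optimal stopping, no essential supremum and no variational inequality. We let the firm act only at the times $h,2h,\dots$, so that the Bellman operator is a contraction. Its fixed point satisfies a telescoping identity, (\ref{key}) below. As $h\to0$, this one identity gives the upper bound on all gains, the continuity of the value, and the optimality of waiting until $I$.

Time discretization itself is classical. See A. N. Shiryaev \cite[Chapter 3]{shi} for optimal stopping, and A. Bensoussan and M. Robin \cite{BR} and D. Jelito, M. Pitera and \L. Stettner \cite{JPS} for impulse control. R.-J. Lange and D. Ralph \cite{LR} study the analogous monotone limit for stopping at Poisson times. The final verification, and the use of costs to exclude accumulation, are also standard (\cite[Proposition 2.2]{chr}, \cite[Theorem 6.1]{DHH}). Our contribution is the corrected statement and the short passage from the discrete equation to an exactly optimal strategy.

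Section 2 sets out the model and Section 3 identifies the value function. Section 4 constructs the optimal strategy. Section 5 compares our hypotheses with those of \cite{amami} and contains the counterexamples.

\section{The model}

Let $U$ be a finite set and $E=U\times\R$. Let $W$ be a Brownian motion for a filtration $(\F_t)$ satisfying the usual conditions. The \emph{free process} started at $z=(i,x)$ is $X^z_t=(i,Y^z_t)$, where
\[
dY^z_t=b(i,Y^z_t)\,dt+\sigma(i,Y^z_t)\,dW_t,\qquad Y_0^z=x,
\]
and $b,\sigma$ are Lipschitz in $x$. We use three standard facts about it. Its paths are continuous, it is Markov for $(\F_t)$, and
\begin{equation}\label{flow}
X^{z'}\to X^z\ \text{ uniformly on bounded time intervals, in probability, as }z'\to z.
\end{equation}

The functions $f:E\to\R_+$ and $c:E\times E\to\R_+$ are Borel, and $c(z,z)=0$. The available impulses form a nonempty family $M^*$ of Markov kernels on $E$. We put $M=M^*\cup\{\delta\}$, where $\delta(z,\cdot)=\delta_z$ leaves the state unchanged, and $M_z=\{r(z,\cdot):r\in M\}$.

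\begin{hyp}
Each $M_z$ is weakly compact.
\end{hyp}

\begin{defn}
A \emph{strategy} started at $z$ is defined stage by stage from $\tau_{-1}=0$ and $Z_{-1}=z$. Stage $n\ge-1$ has a filtration $(\F^n_t)$, where $\F^n_0$ contains the whole past, including $Z_n$. The state follows the free process started at $Z_n$ and driven by an $(\F^n_t)$-Brownian motion, up to a stopping time $S_n\in[0,\infty]$. Put $\tau_{n+1}=\tau_n+S_n$. If this time is finite, the state has reached a point $Z^-_{n+1}$. It then jumps to a point $Z_{n+1}$ whose conditional law given $\F^n_{S_n}$ belongs to $M_{Z^-_{n+1}}$.

If $\tau=\lim\tau_n$ is finite, then, as in \cite{amami}, the state must have a limit $Z_\infty=\lim Z_n$, from which it evolves freely after $\tau$. The strategy is \emph{admissible} if both terms of (\ref{gain}) are integrable. We then write $K(\alpha,z)=\E\,k(\alpha)$.
\end{defn}

A finite sequence of impulse times is completed by $+\infty$, and any term with a factor $e^{-\beta\cdot\infty}$ is zero. Taking suprema over admissible strategies, we define
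\[
\rho(z)=\sup_\alpha K(\alpha,z),\qquad \rho^+(z)=\sup_{\alpha:\ \tau_0>0}K(\alpha,z).
\]

A \emph{selector} is a Borel kernel $r$ such that $r(z,\cdot)\in M_z$ for all $z$. The \emph{stationary strategy} $(S,r)$ uses at every stage the same stopping rule $S$ for the free path and the same selector $r$. It can be built recursively from $W$ and an independent sequence of uniform random variables. We call it \emph{periodic} if $S$ is a constant $h>0$.

\section{Optimality criteria}

For a bounded Borel function $w$, a stopping time $S\in[0,\infty]$ and a kernel $r$, put
\begin{gather*}
Q_Sw(z)=\E\Big[\int_0^Se^{-\beta s}f(X^z_s)\,ds+e^{-\beta S}w(X^z_S)\Big],\\
J_rw(z)=\int_E\big(w(y)-c(z,y)\big)\,r(z,dy),\\
m^*w=\sup_{r\in M^*}J_rw,\qquad mw=\sup_{r\in M}J_rw=w\vee m^*w.
\end{gather*}
All these operators preserve order, and $Q_sQ_t=Q_{s+t}$ for constant times. We write $Rf=Q_\infty0$ for the mean gain without impulses.

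\begin{hyp}
The functions $f$ and $c$ are bounded and continuous. For $r\in M^*$ and $w$ bounded and Borel, $z\mapsto\int w(y)\,r(z,dy)$ is continuous.
\end{hyp}

This is the only hypothesis used in the present section. It makes $J_rw$ continuous for $r\in M^*$, since $\delta_z\otimes r(z,\cdot)$ is weakly continuous in $z$.

\subsection{Maximal gains on a time grid}

Let $B=\|f\|_\infty/\beta$, and let $L$ be the set of lower semicontinuous (l.s.c.) functions from $E$ to $[0,B]$. The step $h$ always belongs to $\{1,\frac12,\frac14,\dots\}$. Put $G_h=\{h,2h,\dots\}\cup\{\infty\}$. For a stopping time $S$, let $\lceil S\rceil_h$ be the least element of $G_h$ that is at least $S$. It is a stopping time and tends to $S$ as $h\to0$.

\begin{lem}\label{grid}
The equation $v_h=Q_hmv_h$ has a unique solution in $L$. As $h\downarrow0$, $v_h$ increases to a function $v\in L$. For every stopping time $S$ with values in $G_h$,
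\begin{equation}\label{key}
v_h(z)=Q_Smv_h(z)+\E\sum_{t\in G_h,\ t<S}e^{-\beta t}\,(mv_h-v_h)(X^z_t).
\end{equation}
\end{lem}

\begin{proof}
The set $L$ is complete for the uniform distance. It is stable under $m$, because a supremum of l.s.c.\ functions is l.s.c. It is stable under $Q_h$, by (\ref{flow}) and Fatou's lemma. The map $Q_hm$ is a contraction of ratio $e^{-\beta h}$, so it has a unique fixed point. Since $mw\ge w$,
\[
v_{h/2}=Q_{h/2}\,m\,Q_{h/2}\,m\,v_{h/2}\ge Q_hm\,v_{h/2},
\]
and iterating $Q_hm$ gives $v_{h/2}\ge v_h$. Finally, for $t=0,h,2h,\dots$, the Markov property gives
\[
e^{-\beta t}v_h(X_t^z)=\E\Big[\int_t^{t+h}e^{-\beta s}f(X^z_s)\,ds+e^{-\beta(t+h)}mv_h(X^z_{t+h})\,\Big|\,\F_t\Big].
\]
Multiply by $\1_{\{t<S\}}$, take expectations and sum over $t$. This is (\ref{key}).
\end{proof}

\begin{lem}\label{super}
For every stopping time $S$ we have $v\ge Q_Smv$. In particular $v=mv$ and $v\ge Rf$.
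\end{lem}

\begin{proof}
The sum in (\ref{key}) is nonnegative. Hence $v\ge v_h\ge Q_{\lceil S\rceil_h}mv_{h'}$ whenever $h\le h'$. Let $h\to0$. As $mv_{h'}$ is l.s.c., Fatou's lemma gives $v\ge Q_Smv_{h'}$. Now let $h'\to0$. Exchanging two suprema shows that $mv_{h'}\uparrow mv$, and monotone convergence gives the inequality. The last two claims follow from the cases $S=0$ and $S=\infty$.
\end{proof}

The same proofs apply, conditionally on $\F_0$, when the starting point is $\F_0$-measurable. We may therefore use Lemma \ref{super} at each stage of a strategy.

\subsection{The value function}

Given a strategy and a bounded Borel function $w$, put
\[
\Gamma_n(w)=\int_0^{\tau_n}e^{-\beta s}f(\xi_s,Y_s)\,ds-\sum_{j=0}^ne^{-\beta\tau_j}c(Z_j^-,Z_j)+e^{-\beta\tau_n}w(Z_n),
\]
so that $\Gamma_{-1}(w)=w(z)$. For a stationary strategy $(S,r)$, conditioning first on $\F^n_{S_n}$ and then on $\F^n_0$ gives
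\begin{equation}\label{step}
\E\big[\Gamma_{n+1}(w)-\Gamma_n(w)\,\big|\,\F^n_0\big]=e^{-\beta\tau_n}\,(Q_SJ_rw-w)(Z_n).
\end{equation}

\begin{pro}\label{value}
Under Hypothesis 2, $\rho=\rho^+=v$. This function is also the supremum of the mean gains of periodic strategies.
\end{pro}

\begin{proof}
1. Let $\alpha$ be admissible. Given $\F^n_{S_n}$, the mean of $v(Z_{n+1})-c(Z^-_{n+1},Z_{n+1})$ is at most $mv(Z^-_{n+1})$. By Lemma \ref{super}, $\Gamma_n(v)$ is thus a supermartingale. The total cost is integrable and $v$ is l.s.c., so Fatou's lemma gives
\[
v(z)\ge\E\Big[\int_0^\tau e^{-\beta s}f(\xi_s,Y_s)\,ds-\sum_{n\ge0}e^{-\beta\tau_n}c(Z_n^-,Z_n)+e^{-\beta\tau}v(Z_\infty)\Big].
\]
The right side is at least $K(\alpha,z)$, since $v\ge Rf$.

2. Fix $h$ and $\eps>0$. For each rational $q$, the set $\{mv_h>q\}$ is the union of the open sets $\{J_rv_h>q\}$, $r\in M$, and hence of countably many of them. So $mv_h=\sup_jJ_{r_j}v_h$ for some sequence $(r_j)$ in $M$. At each point, use the first $r_j$ that comes within $\eps$ of this supremum. This defines a selector $r$ with $Q_hJ_rv_h\ge v_h-\eps$. The periodic strategy $(h,r)$ is admissible and has $\tau_0>0$. Summing (\ref{step}) with $w=v_h$ shows that its mean gain is at least $v_h(z)-\eps/(1-e^{-\beta h})$. Let $\eps\to0$, then $h\to0$.
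\end{proof}

\section{An optimal strategy}

\begin{hyp}
The family $\{J_r\rho^+:r\in M\}$ is compact for uniform convergence on compact sets.
\end{hyp}

Put $g=m^*\rho^+$. By Hypotheses 2 and 3, the functions $J_r\rho^+$, $r\in M^*$, are continuous and form a relatively compact family. They are therefore equicontinuous, and the bounded function $g$ is continuous. Also $g\le m\rho=\rho$. The impulse set, the continuation set and the waiting time are
\[
I=\{\rho=g\},\qquad C=\{\rho>g\},\qquad T=\inf\{t\ge0:X^z_t\in I\}.
\]

\begin{pro}\label{wait}
Under Hypotheses 2 and 3, $\rho$ is continuous, $I$ is closed, and $\rho=Q_Tg$.
\end{pro}

\begin{proof}
Fix $z$. Let $D_h$ be the first $t\in\{h,2h,\dots\}$ at which $v_h(X^z_t)\le g(X^z_t)$, with $D_h=\infty$ if there is none. Since $v_h\le mv_h\le v_h\vee g$, the terms of the sum in (\ref{key}) vanish before $D_h$. Thus
\begin{equation}\label{flat}
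v_h(z)=Q_Smv_h(z)\quad\text{for every $G_h$-valued stopping time }S\le D_h.
\end{equation}

1. Take $S=D_h$. At that time $mv_h\le g$, so $v_h(z)\le Q_{D_h}g(z)$. On the other hand, $Q_Sg\le\rho$ for every stopping time $S$, by Lemma \ref{super}. Hence $\rho=\sup_SQ_Sg$, and
\[
|\rho(z')-\rho(z)|\le\E\int_0^\infty e^{-\beta s}|f(X_s^{z'})-f(X_s^z)|\,ds+\E\sup_{t\ge0}e^{-\beta t}|g(X_t^{z'})-g(X_t^z)|.
\]
The right side tends to $0$ as $z'\to z$, by (\ref{flow}) and bounded convergence. So $\rho$ is continuous and $I$ is closed.

2. The open sets $\{v_h>g\}$ increase to $C$. If $t<T$, the compact set $\{X^z_s:s\le t\}$ lies in $C$, hence in one of these open sets. Then $D_h>t$ for all small $h$. It follows that $T_h=D_h\wedge\lceil T\rceil_h$ tends to $T$. We apply (\ref{flat}) with $S=T_h$ and use $mv_h\le\rho$ and the continuity of $\rho$:
\[
\rho(z)=\lim_hv_h(z)\le\lim_hQ_{T_h}\rho(z)=Q_T\rho(z)=Q_Tg(z)\le\rho(z).
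\]
The last equality holds because $X_T^z\in I$ when $T<\infty$.
\end{proof}

To choose the jump we use the measurable maximum theorem \cite[Theorem 18.19]{AB}. \emph{Let $\Phi$ map a measurable space to the nonempty compact subsets of a separable metrizable space, with $\{z:\Phi(z)\cap O\ne\emptyset\}$ measurable for every open $O$. Let $F(z,\nu)$ be measurable in $z$ and continuous in $\nu$. Then a maximizer of $F(z,\cdot)$ on $\Phi(z)$ can be chosen measurably in $z$.}

Let $\Phi(z)$ be the weak closure of $\{r(z,\cdot):r\in M^*\}$. By Hypothesis 1 it is a compact subset of $M_z$. For $O$ open, the set $\{z:\Phi(z)\cap O\neq\emptyset\}=\bigcup_{r\in M^*}\{z:r(z,\cdot)\in O\}$ is open. Since $\rho$ is continuous, the theorem applies to $F(z,\nu)=\int(\rho(y)-c(z,y))\,\nu(dy)$. It gives a selector $r^*$ with
\begin{equation}\label{sel}
r^*(z,\cdot)\in\Phi(z),\qquad J_{r^*}\rho=g.
\end{equation}
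On $I$, where it is used, $r^*$ therefore attains $m\rho^+$.

\begin{defn}
The candidate is the stationary strategy $\widehat\alpha=(T,r^*)$. Its impulse times are denoted by $\widehat\tau_n$.
\end{defn}

The next hypothesis is not in \cite{amami}. It serves only to exclude accumulation.

\begin{hyp}
There is $\kappa>0$ such that $\int c(z,y)\,r(z,dy)\ge\kappa$ for all $z\in E$ and $r\in M^*$.
\end{hyp}

\begin{thm}\label{main}
Assume Hypotheses 1, 2 and 3, and let $z\in E$ be any starting point.
\begin{enumerate}
\item[(a)] If $\widehat\tau_n\to\infty$ almost surely, then $\widehat\alpha$ is admissible and optimal: $K(\widehat\alpha,z)=\rho(z)$.
\item[(b)] If Hypothesis 4 also holds, then $\E\sum_{n\ge0}e^{-\beta\widehat\tau_n}\le B/\kappa$. In particular $\widehat\tau_n\to\infty$ almost surely, and $\widehat\alpha$ is admissible and optimal.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition \ref{wait} and (\ref{sel}) give $Q_TJ_{r^*}\rho=\rho$. By (\ref{step}), $\Gamma_n(\rho)$ is a martingale with mean $\rho(z)\ge0$. Its first and last terms add up to at most $B$. Hence
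\begin{equation}\label{cost}
\E\sum_{n\ge0}e^{-\beta\widehat\tau_n}c(Z_n^-,Z_n)\le B,
\end{equation}
and the martingale is dominated by an integrable variable. If $\widehat\tau_n\to\infty$, it converges to $k(\widehat\alpha)$. This proves (a).

The inequality in Hypothesis 4 passes to weak limits, so it holds for $r^*$. The left side of (\ref{cost}) is then at least $\kappa\,\E\sum_{n\ge0}e^{-\beta\widehat\tau_n}$. This proves (b).
\end{proof}

The same martingale settles the case of the rule that gives up, as in \cite{amami}. Let $N$ be the first $n\ge-1$ such that $\widehat\tau_n<\infty$ and $Z_n\in I$, with $N=\infty$ if there is none. Let $\widetilde\alpha$ make the impulses of $\widehat\alpha$ of index at most $N$, and no others. Its finite impulse times are positive and strictly increasing.

\begin{cor}\label{frozen}
Assume Hypotheses 1, 2 and 3, and that $\widehat\tau_n\to\infty$ almost surely on $\{N=\infty\}$. Then $\widetilde\alpha$ is admissible and
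\[
\rho(z)-K(\widetilde\alpha,z)=\E\big[\1_{\{N<\infty\}}\,e^{-\beta\widehat\tau_N}(\rho-Rf)(Z_N)\big].
\]
So $\widetilde\alpha$ is optimal if and only if $\rho(Z_N)=Rf(Z_N)$ almost surely on $\{N<\infty\}$. This holds in particular if $z\in C$ and $r^*(y,C)=1$ for all $y\in I$.
\end{cor}

\begin{proof}
Admissibility follows from (\ref{cost}). Stopping the dominated martingale gives $\rho(z)=\E\,\Gamma_N(\rho)$. On $\{N=\infty\}$ we have $\Gamma_N(\rho)=k(\widetilde\alpha)$. On $\{N=n\}$, the mean of $k(\widetilde\alpha)$ given $\F^n_0$ is $\Gamma_n(Rf)$. Subtract, and recall that $\rho\ge Rf$.
\end{proof}

\begin{exmp}
In the example of \cite[Section 4]{amami}, $U=\{0,1\}$,
\[
f(i,x)=\arctan x+\frac\pi2,\qquad c\big((i,x),(j,y)\big)=\frac{(y-x)^2}{1+(y-x)^2},
\]
and $M^*$ consists of the kernels $r_a((i,x),\cdot)=\delta_{1-i}\otimes\mathcal N(x+a,1)$, with $a$ in a compact interval. The map $(a,z)\mapsto r_a(z,\cdot)$ is continuous in total variation, which gives Hypotheses 1 and 2. The mean cost is a positive continuous function of $a$ alone, which gives Hypothesis 4. These two facts make $J_{r_a}\rho^+(z)$ jointly continuous in $(a,z)$, which gives Hypothesis 3. Thus $\widehat\alpha$ is optimal from every starting point.
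\end{exmp}

\section{Comparison of hypotheses}

Hypotheses 1 and 3 are those of \cite{amami}, and Hypothesis 2 consists of its conditions 2(ii) and 2(iii). As in the examples of that paper, we do not impose 2(iii) on the kernel $\delta$, which cannot satisfy it. A family all of whose kernels satisfy 2(iii) is covered by taking it as $M^*$. We do not need condition 2(i), on the continuity in $x$ of the law of the first stage.

The strategies of \cite{amami} are stationary. The periodic ones, with Borel selectors allowed as they are for $r^*$ there, are among them and satisfy 2(i). By Proposition \ref{value}, enlarging the class changes neither $\rho^+$ nor the meaning of Hypothesis 3.

In \cite{amami}, $m^*$ is a supremum over $M_z\setminus\{\delta_z\}$. This agrees with our definition when $r(z,\cdot)\ne\delta_z$ for all $r\in M^*$ and all $z$. That is the case under Hypothesis 4 and in all the examples of that paper.

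Hypothesis 4 is an averaged form of the lower bound on costs used in \cite{LM}, which \cite{amami} omits. The next example shows that it cannot simply be dropped, however the candidate is defined.

\begin{exmp}[Hypotheses 1--3 do not give existence]\label{cheap}
Take a single technology, $b=0$, $\sigma=1$, $\beta=1$, $f(x)=1/(1+x^2)$ and $c(x,y)=1\wedge(x-y)^4$. Let $\varphi:\R\to[0,1]$ be continuous, compactly supported and equal to $1$ on $[-1,1]$. Let $M^*$ consist of $r_{\pm\infty}(x,\cdot)=\delta_0$ and
\[
r_a(x,\cdot)=\varphi(x-a)\,\delta_a+(1-\varphi(x-a))\,\delta_0,\qquad a\in\R.
\]
Hypothesis 2 is clear. Each $M_x$ is a continuous image of $[-\infty,\infty]$, so Hypothesis 1 holds. Note that $\delta_x=r_x(x,\cdot)$, so it is not even necessary to adjoin the kernel $\delta$.

Start at $0$ and reset the state to $0$ at the times $h,2h,\dots$. The mean profit is at least $1-h$ and the mean cost is at most $3h^2/(e^h-1)$. Hence $\rho(0)=1$. From $\rho=m\rho$ we get $|\rho(x)-\rho(a)|\le(x-a)^4$ for $|x-a|\le1$, so $\rho^+=\rho\equiv1$. Then $J_{r_a}\rho^+(x)$ is jointly continuous on $[-\infty,\infty]\times\R$, which gives Hypothesis 3.

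A strategy with mean gain $1$ would have $Y_s=0$ for almost every $s$. But its path consists of countably many Brownian pieces, each of which spends no time at $0$. So no strategy is optimal, either in our class or in that of \cite{amami}.
\end{exmp}

Immediate impulses cannot be dispensed with either, even under Hypothesis 4.

\begin{exmp}[Immediate impulses are needed]\label{repeat}
Take $U=\{0,1\}$, $\beta=1$, $f(i,x)=i$ and $c((i,x),(j,y))=|i-j|/2$. Let $M^*$ consist of the single kernel $r(z,\cdot)=\frac12\delta_{(0,0)}+\frac12\delta_{(1,0)}$. Hypotheses 1--4 hold, with $\kappa=1/4$.

Start with technology $0$, and let $\theta$ be the time of the first change to technology $1$. Every strategy has $k(\alpha)\le e^{-\theta}/2$. Repeating the impulse at time $0$ until it succeeds earns exactly $1/2$. An optimal strategy must therefore have $\theta=0$ almost surely, and this requires repeated impulses at time $0$. Here $I=\{0\}\times\R$, so the rule printed in \cite{amami} never acts and earns $0$.
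\end{exmp}

\section{Conclusion}

With bounded continuous data and the continuity of the kernels in Hypothesis 2, the value of the problem is the increasing limit of the fixed points $v_h$. Adding the two compactness hypotheses, the identity (\ref{key}) shows that nothing is lost by waiting until the impulse set and jumping with $r^*$. Once immediate impulses are allowed, only accumulation of the impulse times can prevent this strategy from being optimal. A positive lower bound on the mean cost of an impulse excludes it.

\end{document}
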